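\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,tikz}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\NE}{\mathrm{NE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the price of convexifying the domain of a bilinear term}
\author{Claude}
\date{Autonomous unpublished manuscript}

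\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much relaxation strength can be lost when a nonconvex planar domain is replaced by its convex hull before the graph of $f(x,y)=xy$ is convexified. Our main result is that the convexified domain always retains at least two thirds of the volume by which the exact convex hull improves on the McCormick relaxation. The proof follows the segments along which the convex envelope is affine and charges the volume lost at each edge to two cones in the McCormick tetrahedron. Among domains with a polygonal convex hull, equality holds precisely for the relaxations that arise from on/off constraints. We also prove that, for connected domains, at least three quarters of the improvement is retained in the direction of every linear objective. Finally, on the original domain, the two convex envelopes differ by at most $(5\sqrt5-11)/2$ times the area of the bounding box. All three constants are best possible, and the last one is attained by an orthogonal octagon.

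\par\medskip
\noindent\textbf{Keywords:} Convex envelopes $\cdot$ Bilinear terms $\cdot$ Nonconvex domains $\cdot$ McCormick relaxation $\cdot$ Volume $\cdot$ Indicator constraints
\end{abstract}

\section{Introduction}

Global optimization solvers usually relax a product $z=xy$ by the four inequalities of McCormick \cite{McC76}. These describe a tetrahedron, the convex hull of the graph of $xy$ over the box $B$ of variable bounds. The other constraints of a model often confine $(x,y)$ to a smaller set $P$, which need not be convex. There are two ways to use this information: one can convexify the graph over $P$ itself, or over the simpler set $\widehat P\coloneqq\conv(P)$.

The second approach is well developed. Linderoth \cite{Lin05} derives the envelopes of $xy$ over certain triangles and computes the gaps between them. Locatelli \cite{Loc16,Loc18} treats all convex polygons, and M\"uller, Serrano, and Gleixner \cite{MSG20} apply his formulas to two-dimensional projections of linear relaxations. The first approach is more recent. Zhu, He, and Tawarmalani \cite{ZHT26} convexify multilinear functions over unions of boxes. G\"o\ss, Krause, Kuchlbauer, and Kuen \cite{GKKK26} compute the convex envelope of $xy$ over any simple polygon. They show for a family of L-shaped hexagons that passing to $\widehat P$ weakens the envelope, and they compare the volumes of the two relaxations on benchmark instances.

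We ask how large this loss can be. To our knowledge, the question has not been studied. Volume is an established measure of relaxation strength \cite{LM94,SL17,ABP21}, and worst-case comparisons of relaxations over boxes are given in \cite{LNL12,BDKMR17}. The closest result we know is \cite[Theorem~1]{MSG20}, which compares the area of a convex projection with that of an outer approximation by eight inequalities. None of these results bounds the effect of convexifying the domain.

The relaxation over $P$ can have volume zero while the one over $\widehat P$ does not, so the ratio of these volumes is unbounded. Their improvements over the McCormick relaxation, however, are always comparable. Writing $\nu(\cdot)$ for the volume of the convex hull of the graph, we prove that
\[
\nu(B)-\nu(\widehat P)\ \ge\ \tfrac23\bigl(\nu(B)-\nu(P)\bigr)
\]
for every compact $P\subseteq B$ (Theorem~\ref{thm:volume}). The worst cases are the on/off domains that \cite{GKKK26} obtain from indicator constraints (Theorem~\ref{thm:equality}). For the optimal value of a linear objective over the relaxation, the corresponding sharp constant is $3/4$ if $P$ is connected and $1/2$ in general (Theorem~\ref{thm:objective}). At an individual point of $P$ no such fraction is guaranteed. There, the loss is at most $\varphi^{-5}\approx0.0902$ times the area of $B$, where $\varphi$ is the golden ratio, and this is again sharp (Theorem~\ref{thm:pointwise}).

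Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:envelopes} locates the loss and proves the bounds for points and for linear objectives. Section~\ref{sec:volume} establishes the volume inequality. Section~\ref{sec:orthogonal} shows that all three constants are determined by orthogonal polygons and their limits, and we close with some open questions.

\section{Problem description and preliminaries}\label{sec:prelim}

Throughout, $f(x,y)=xy$. A \emph{domain} is a nonempty compact subset of $\R^2$, and a \emph{polytope} is a two-dimensional convex polygon. A \emph{box} $B$ is an axis-parallel rectangle of area $|B|>0$. Its corners are called $\NW$, $\NE$, $\SW$, and $\SE$, according to their compass directions.

\begin{definition}[Lifted hull and loss]
For a domain $P$, let $\widehat P\coloneqq\conv(P)$ and
\[
H(P)\coloneqq\conv\{(\bp,f(\bp)):\bp\in P\}\subseteq\R^3,
\qquad \nu(P)\coloneqq\operatorname{vol}H(P).
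\]
The \emph{convex envelope} of $f$ over $P$ and the \emph{loss} of $P$ are the functions on $\widehat P$ given by
\[
\conv_{f,P}(\bp)\coloneqq\min\{z:(\bp,z)\in H(P)\},
\qquad D_P\coloneqq\conv_{f,P}-\conv_{f,\widehat P}\ \ge0 .
\]
The \emph{concave envelope} is defined with the maximum in place of the minimum.
\end{definition}

\noindent If $P\subseteq B$, then $H(P)\subseteq H(\widehat P)\subseteq H(B)$. The last set is the McCormick tetrahedron, and $\nu(B)=|B|^2/6$.

If an affine function $\ell$ underestimates $f$ on $P$, the zeros of $f-\ell$ in $P$ are its \emph{contact points}. Their convex hull is exactly the set on which $\conv_{f,P}=\ell$. Every interior point of $\widehat P$ lies in such a set, because the envelope has a subgradient there. No interior point of $P$ is a contact point, since the Hessian of $f$ is indefinite. Along segments, we have
\begin{equation}\label{eq:chord}
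(1-\lambda)f(\bq)+\lambda f(\br)-f\bigl((1-\lambda)\bq+\lambda\br\bigr)
=\lambda(1-\lambda)(r_x-q_x)(r_y-q_y).
\end{equation}
Thus, $f$ is strictly convex, strictly concave, or affine on a segment according to whether the segment has positive slope, has negative slope, or is axis-parallel.

\begin{remark}[Changes of coordinates]\label{rem:coordinates}
A map $(x,y)\mapsto(c_1x+d_1,c_2y+d_2)$ with $c_1c_2\ne0$ extends to an affine map of $\R^3$ that preserves the graph of $f$. This extension multiplies volumes by $(c_1c_2)^2$ and vertical distances by $|c_1c_2|$. It exchanges convex and concave envelopes if $c_1c_2<0$; in particular, this holds for the \emph{mirror map} $(x,y)\mapsto(-x,y)$. We may also interchange $x$ and $y$, which preserves $f$ and exchanges the corners $\NW$ and $\SE$.
\end{remark}

\noindent A positive-slope edge $e$ of a polytope $Q$ is an \emph{upper} or \emph{lower} edge if $Q$ lies below or above its supporting line, respectively. Let $\omega_e$ be the area of the box with diagonal $e$. In the \emph{standard coordinates} of $e$,
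\[
e=[(0,0),(1,1)]\qquad\text{and}\qquad Q\subseteq\{(x,y):y\le x\}.
\]
They are obtained with $c_1,c_2>0$, followed by an interchange of $x$ and $y$ if $e$ is a lower edge. A volume computed in these coordinates is converted back by the factor $\omega_e^2$. For $s\in(0,1)$ and $\rho\in\R$, we write $t\coloneqq1-s$, $\bq(s)\coloneqq(s,s)$, and
\begin{equation}\label{eq:delta}
\delta_{s,\rho}(x,y)\coloneqq(x-s)(y-s)+\rho(x-y)=(x-s-\rho)(y-s+\rho)+\rho^2 .
\end{equation}
For $\rho\neq0$, the zero set of $\delta_{s,\rho}$ is one of the contact hyperbolas of \cite[Section~3.1]{GKKK26}.

\begin{lemma}\label{lem:tangent}
Let $\ell$ be affine. If $f-\ell$ is nonnegative on $[(0,0),(1,1)]$ and vanishes at $\bq(s)$ for some $s\in(0,1)$, then $f-\ell=\delta_{s,\rho}$ for some $\rho\in\R$.
\end{lemma}
\begin{proof}
On the line $y=x$, the function $f-\ell$ is a monic quadratic with a double zero at $s$. Hence, the affine function $f-\ell-(x-s)(y-s)$ vanishes on this line.
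\end{proof}

\section{Comparison of the convex envelopes}\label{sec:envelopes}

We first show that the loss is confined to certain segments that start on the positive-slope edges of the convexified domain.

\subsection{Contact segments}

The vertex--edge and edge--edge contacts in the next lemma, as well as the slope relation for the latter, go back to Locatelli \cite{Loc16,Loc18}. We need to know how the second contact point moves with the first, and we give a direct proof.

\begin{lemma}\label{lem:contact}
Consider a positive-slope edge of a polytope $Q$ in standard coordinates. For each $s\in(0,1)$, exactly one affine underestimator $\ell_s$ of $f$ on $Q$ has $\bq(s)$ and some further point as contact points. The further point is unique and has the form
\[
\br(s)=(s+\alpha,s-\beta)\qquad\text{with }\alpha=\alpha(s)>0,\ \beta=\beta(s)>0 .
\]
Setting $\gamma\coloneqq\alpha+\beta$, we have $f-\ell_s=\delta_{s,\rho}$ with $\rho=\alpha\beta/\gamma$. Moreover:
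\begin{enumerate}[label=(\roman*)]
\item Among the points of $Q$ of this form, $\br(s)$ is the only one for which $Q$ lies on or above the line of slope $(\beta/\alpha)^2$ through the point.
\item The map $\br$ extends to a continuous map on $[0,1]$ with finitely many affine pieces. On each piece,
\[
\br'(s)=\chi\cdot(\alpha/\beta,\ \beta/\alpha),
\]
where $\chi=0$ if $\br$ rests at a vertex and $\chi=1$ if $\br$ moves along a lower edge.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tangent}, only the functions $\delta_{s,\rho}$ need to be considered. Write the points of $Q$ as $(s+a,s-b)$, so that $a+b\ge0$ and $\delta_{s,\rho}=\rho(a+b)-ab$. The polytope contains points with $a=b>0$, so nonnegativity requires $\rho>0$.

If $a$ and $b$ are not both positive, then $ab\le0$, and $\delta_{s,\rho}$ is positive except at $\bq(s)$. If $a,b>0$, then $\delta_{s,\rho}$ has the sign of $1/a+1/b-1/\rho$. The function $1/a+1/b$ is strictly convex on the open quadrant and tends to infinity at its boundary. It therefore has a unique minimizer $(\alpha,\beta)$ on the part of $Q$ in this quadrant. Consequently, $\delta_{s,\rho}$ is nonnegative on $Q$ with a second zero exactly if $1/\rho=1/\alpha+1/\beta$, and this zero is unique. Since $Q$ is convex, the minimizer is characterized by
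\begin{equation}\label{eq:optimality}
\frac{a-\alpha}{\alpha^2}+\frac{b-\beta}{\beta^2}\le0
\qquad\text{for all }(s+a,s-b)\in Q .
\end{equation}
This is (i).

Let $s_n\to s\in(0,1)$. Using $\br(s)$ as a test point shows that the upper limit of the minimum values for $s_n$ is at most the minimum value for $s$. Thus, every accumulation point of $\br(s_n)$ lies in the open quadrant and is a minimizer for $s$. Hence, $\br$ is continuous.

By (i), $\br(s)$ is a vertex or lies on a lower edge of slope $m=(\beta/\alpha)^2$. In the second case, it is the intersection of the supporting line of this edge with the line $y+\sqrt m\,x=(1+\sqrt m)s$. This intersection is affine in $s$, with derivative $(1/\sqrt m,\sqrt m)=(\alpha/\beta,\beta/\alpha)$. So $\br$ is a continuous selection from finitely many affine maps. Two distinct affine maps agree for at most one $s$, and (ii) follows.
\end{proof}

\noindent We call $[\bq(s),\br(s)]$ a \emph{contact segment}; see Figure~\ref{fig}(a). It has negative slope, and both endpoints lie on the boundary of $Q$. Distinct contact segments lift to distinct faces of $H(Q)$, so their relative interiors are disjoint. If both endpoints lie in the relative interiors of edges, then by uniqueness the segment is a contact segment of both edges.

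For a point $\bq=(1-s)\bv_1+s\bv_2$ of a positive-slope edge $e=[\bv_1,\bv_2]$, define
\[
w(\bq)\coloneqq(1-s)f(\bv_1)+sf(\bv_2)-f(\bq)=s(1-s)\,\omega_e ,
\]
and set $w\coloneqq0$ at all vertices of $Q$.

\begin{proposition}\label{prop:loss}
Let $P$ be a domain such that $Q=\widehat P$ is a polytope, and let $\bp$ be an interior point of $Q$ with $D_P(\bp)>0$. Then $\bp=(1-\lambda)\bq+\lambda\br$ for a contact segment $[\bq,\br]$ of $Q$ and some $\lambda\in(0,1)$, and
\[
D_P(\bp)\le(1-\lambda)w(\bq)+\lambda w(\br).
\]
\end{proposition}
\begin{proof}
Choose an affine underestimator $\ell$ on $Q$ such that $\bp$ is a convex combination of its contact points. No contact point lies in the interior of $Q$ or in the relative interior of a negative-slope edge. A contact point in the relative interior of an axis-parallel edge forces contact at both endpoints. If $\bp$ were a convex combination of contact points that are vertices, we would have $D_P(\bp)=0$, as the vertices of $Q$ belong to $P$.

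Hence, some contact point $\bq$ lies in the relative interior of a positive-slope edge. Since $\bp\ne\bq$, Lemma~\ref{lem:contact} shows that the contact points are the endpoints of a contact segment $[\bq,\br]$, which contains $\bp$. We have $\conv_{f,P}\le f+w=\ell+w$ at $\bq$ and at $\br$. The claim follows from the convexity of $\conv_{f,P}$ and from $\conv_{f,Q}(\bp)=\ell(\bp)$.
\end{proof}

\subsection{Pointwise loss}

At a point of $P$, the loss is also limited by the inequality $\conv_{f,P}\le f$. This bound is small if the contact segment is short, whereas Proposition~\ref{prop:loss} gives a small bound if it is long. Balancing the two leads to the golden ratio $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:pointwise}
Let $P$ be a domain contained in a box $B$. Then
\[
D_P(\bp)\le\varphi^{-5}\,|B|=\frac{5\sqrt5-11}{2}\,|B|
\qquad\text{for all }\bp\in P .
\]
\end{theorem}
\begin{proof}
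We may assume that $B=[0,1]^2$. The value $\conv_{f,\widehat P}(\bp)$ is attained by a convex combination of finitely many points of $\widehat P$, and these lie in the convex hull of a finite subset of $P$. Replacing $P$ by this subset together with $\bp$ does not decrease $D_P(\bp)$. So let $P$ be finite and $D_P(\bp)>0$.

If $\bp$ were not an interior point of $\widehat P$, it would lie on a face $[\bv_1,\bv_2]$ with $\bv_1,\bv_2\in P$. By \eqref{eq:chord}, $\conv_{f,\widehat P}(\bp)$ would equal either $f(\bp)$ or the linear interpolation of $f(\bv_1)$ and $f(\bv_2)$. Both values are at least $\conv_{f,P}(\bp)$, a contradiction. Thus, Proposition~\ref{prop:loss} applies.

Label the endpoints of the contact segment so that $q_x<r_x$ and $q_y>r_y$, and set
\[
\Delta\coloneqq(r_x-q_x)(q_y-r_y),\qquad
\sigma\coloneqq\sqrt{w(\bq)}+\sqrt{w(\br)},\qquad
\tau\coloneqq\sqrt{\min\{\lambda,1-\lambda\}} .
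\]
All edges lie in the unit square, so $w(\bq)\le q_x(1-q_y)$ and $w(\br)\le(1-r_x)r_y$. By the Cauchy--Schwarz inequality,
\[
\sigma+\sqrt\Delta\le\sqrt{q_x(1-q_y)}+\sqrt{(r_x-q_x)(q_y-r_y)}+\sqrt{(1-r_x)r_y}\le1 .
\]
Proposition~\ref{prop:loss} gives $D_P(\bp)\le(1-\tau^2)\sigma^2$. Since $\bp\in P$, equation \eqref{eq:chord} also gives
\[
D_P(\bp)\le f(\bp)-\conv_{f,\widehat P}(\bp)=\lambda(1-\lambda)\Delta\le(1-\tau^2)\,\tau^2(1-\sigma)^2 .
\]
As $\min\{\sigma,\tau(1-\sigma)\}\le\tau/(1+\tau)$, we obtain $D_P(\bp)\le\tau^2(1-\tau)/(1+\tau)$. The derivative of this expression is $2\tau(1-\tau-\tau^2)/(1+\tau)^2$. Its maximum on $[0,1]$ is therefore attained at $\tau=\varphi^{-1}$ and equals $\varphi^{-5}$.
\end{proof}

\subsection{Linear objectives}

Minimizing a linear function over $H(S)$ amounts to minimizing a function $h(x,y)=c_0+c_1x+c_2y+c_3xy$ over the domain $S$. We denote the optimal value by $\mu_h(S)$.

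\begin{theorem}\label{thm:objective}
Let $P$ be a domain contained in a box $B$. Set $\theta=3/4$ if $P$ is connected and $\theta=1/2$ otherwise. Then every such $h$ satisfies
\[
\mu_h(\widehat P)-\mu_h(B)\ge\theta\bigl(\mu_h(P)-\mu_h(B)\bigr).
\]
Equivalently, $H(\widehat P)$ is contained in the Minkowski combination $\theta H(P)+(1-\theta)H(B)$.
\end{theorem}
\begin{proof}
The equivalence follows by comparing support functions. We may assume that $\mu_h(\widehat P)=0$ and $\varepsilon\coloneqq\mu_h(P)>0$. Then $c_3\ne0$, and after applying the mirror map if necessary, $c_3>0$.

A minimizer of $h$ on $\widehat P$ is neither an interior point nor an extreme point. It thus lies in the relative interior of a one-dimensional face with endpoints in $P$. Since $h$ is positive at these endpoints, the face has positive slope. Map it to $[(0,0),(1,1)]$ and rescale $h$, and with it $\varepsilon$, so that $c_3=1$. By Lemma~\ref{lem:tangent}, $h=\delta_{s,\rho}$, and after interchanging $x$ and $y$ if necessary, $\rho\ge0$. As $B\supseteq[0,1]^2$, we have
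\[
-\mu_h(B)\ge-h(0,1)=st+\rho
\qquad\text{and}\qquad
\varepsilon\le\min\{s^2,t^2\}\le st\le\tfrac14 .
\]
Hence, $-\mu_h(B)\ge\varepsilon$, which is the claim for $\theta=1/2$.

Now let $P$ be connected. We show that $\varepsilon\le\rho^2$. This is clear if $\rho\ge t$. Otherwise, $0<s+\rho<1$, so $P$ meets the line $x=s+\rho$, on which $h=\rho^2$ by \eqref{eq:delta}. It follows that $\rho\ge\sqrt\varepsilon\ge2\varepsilon$. Thus, $-\mu_h(B)\ge3\varepsilon$, which is the claim for $\theta=3/4$.
\end{proof}

\section{Comparison of the volumes}\label{sec:volume}

Our goal is to show that $H(B)\setminus H(\widehat P)$ has at least twice the volume of $H(\widehat P)\setminus H(P)$. We bound the second volume from above and the first from below by sums over edges, and then compare the sums term by term.

In this section, $Q$ is a polytope contained in a box $B$. A superscript indicates that corners of $B$ have been added; for example, $Q^{\NW}\coloneqq\conv(Q\cup\{\NW\})$. The functions $\alpha,\beta,\gamma,\chi$ of $s$ are those of Lemma~\ref{lem:contact} for the edge under consideration.

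\subsection{Volume lost at an edge}

For a positive-slope edge $e$, let $\Omega_e$ be the union of the relative interiors of its contact segments. In standard coordinates, $(s,\lambda)\mapsto(1-\lambda)\bq(s)+\lambda\br(s)$ is a bijection from $(0,1)^2$ to $\Omega_e$. Its partial derivatives are $(1-\lambda)(1,1)+\lambda\chi(\alpha/\beta,\beta/\alpha)$ and $(\alpha,-\beta)$, so the area element is
\begin{equation}\label{eq:jacobian}
\gamma\,(1-\lambda+\chi\lambda)\,d\lambda\,ds .
\end{equation}
The integral of $(1-\lambda)w(\bq(s))$ over $\Omega_e$, in the original coordinates, is therefore
\begin{equation}\label{eq:W}
W_e(Q)\coloneqq\frac{\omega_e^2}{6}\int_0^1(2+\chi)\,st\,\gamma\,ds .
\end{equation}
Let $W(Q)$ be the sum of $W_e(Q)$ over all positive-slope edges, and let $\overline W(Q)$ be the value of $W$ for the mirror image of $Q$.

\begin{lemma}\label{lem:lost}
If $P$ is a domain with $\widehat P=Q$, then $\nu(Q)-\nu(P)\le W(Q)+\overline W(Q)$.
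\end{lemma}
\begin{proof}
Integrate Proposition~\ref{prop:loss}, assigning each nonzero summand to the edge that contains the respective endpoint. This gives $\int_QD_P\le W(Q)$. By the mirror map, the volume between the two concave envelopes is at most $\overline W(Q)$.
\end{proof}

\subsection{Volume retained at an edge}

Next, we find parts of $H(B)$ that lie outside $H(Q)$. For an upper edge $e$, define
\begin{equation}\label{eq:N}
N_e(Q)\coloneqq\frac{\omega_e^2}{6}\int_0^1\bigl[(1+\chi)(st\,\gamma+\alpha\beta)+2st\bigr]\,ds .
\end{equation}

\begin{lemma}\label{lem:cones}
We have $\nu(Q^{\NW})-\nu(Q)\ge\sum_eN_e(Q)$, where the sum runs over the upper edges of $Q$. If equality holds, then $\NW=(0,1)$ in the standard coordinates of every upper edge.
\end{lemma}
\begin{proof}
Let $\bc\coloneqq\NW$ and $\tilde\bc\coloneqq(\bc,f(\bc))$. Call a point of $H(Q)$ \emph{visible} if it lies on a supporting plane that has $\tilde\bc$ strictly on its outer side. Such a point is the first point of $H(Q)$ on a ray from $\tilde\bc$. Hence, the open segments from $\tilde\bc$ to the visible points are pairwise disjoint and lie in $H(Q^{\NW})\setminus H(Q)$. The cone they form over a visible piece of the boundary has volume $\frac13\int d\,dA$, where $d$ is the distance from $\tilde\bc$ to the tangent plane.

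For an upper edge $e$ in standard coordinates, we have $c_x\le0$ and $c_y\ge1$. We use two pieces of the boundary. The first is the graph of $\conv_{f,Q}$ over $\Omega_e$. Its tangent planes are the graphs of the functions $\ell_s$, and
\[
\ell_s(\bc)-f(\bc)=(s-c_x)(c_y-s)+\rho(c_y-c_x)\ge st+\alpha\beta/\gamma>0 .
\]
This piece is thus visible, and $d\,dA=(\ell_s(\bc)-f(\bc))\,dx\,dy$ on it. By \eqref{eq:jacobian}, its cone has volume at least $\frac16\int_0^1(1+\chi)(st\,\gamma+\alpha\beta)\,ds$.

The second piece is the vertical face of $H(Q)$ over $e$. It has area $\sqrt2\int_0^1st\,ds$, and its plane has distance $(c_y-c_x)/\sqrt2$ from $\tilde\bc$. Its cone has volume at least $\frac13\int_0^1st\,ds$, with equality only for $\bc=(0,1)$. All of these pieces overlap in null sets only, so the volumes can be added.
\end{proof}

\subsection{Case distinction for a single edge}

We now compare $W_e$ with the cones for two polytopes at once, namely $Q$ and $Q^{\SE}$. The comparison relies on the monotone motion of the contact point $\br(s)$, which we bring out by integrating by parts.

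\begin{proposition}\label{prop:edge}
Every upper edge $e$ of $Q$ is an upper edge of $Q^{\SE}$, and
\[
N_e(Q)+N_e(Q^{\SE})\ge4\,W_e(Q).
\]
Write $\SE=(1+\xi_0,-\eta_0)$ in standard coordinates. If equality holds, then $\xi_0\eta_0=0$, and the contact points for $Q$ satisfy $\br(s)=\SE$ for all $s$.
\end{proposition}
\begin{proof}
We work in standard coordinates, where $\omega_e=1$, and all integrals are over $s\in[0,1]$. Since $\xi_0,\eta_0\ge0$, the corner $\SE$ lies strictly below the line $y=x$. So $e$ is an upper edge of $Q^{\SE}$. By Lemma~\ref{lem:contact}(i), all its contact segments in $Q^{\SE}$ end at $\SE$. The data for $Q^{\SE}$ are thus
\[
\alpha_0=t+\xi_0,\qquad\beta_0=s+\eta_0,\qquad\gamma_0=1+\xi_0+\eta_0,\qquad\chi_0=0 .
\]
For $Q$, write $\br(s)=(1+\xi(s),-\eta(s))$ and $k\coloneqq\alpha/\beta$. Then $\xi\le\xi_0$, $\eta\le\eta_0$, and
\[
\alpha=t+\xi,\qquad\beta=s+\eta,\qquad\gamma=1+\xi+\eta,\qquad\xi'=\chi k,\qquad\eta'=-\chi/k .
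\]
By \eqref{eq:W} and \eqref{eq:N}, the quantity $S\coloneqq6\bigl(N_e(Q)+N_e(Q^{\SE})-4W_e(Q)\bigr)$ equals
\[
\int\bigl(\alpha\beta+2st-3st\gamma\bigr)
+\int\bigl(\alpha_0\beta_0+2st-3st\gamma_0\bigr)
+\int4st(\gamma_0-\gamma)
+\int\chi\bigl(\alpha\beta-3st\gamma\bigr).
\]
The first integrand is $\xi\eta-\xi\,(s^2t)'+\eta\,(st^2)'$. Hence, the first integral equals
\[
\int\xi\eta+\int\bigl(s^2t\,\xi'-st^2\eta'\bigr),
\]
and for the same reason the second equals $\xi_0\eta_0$. Since $4st=(2s^2t+\frac23s^3)'=-(2st^2+\frac23t^3)'$, the third equals
\[
\tfrac23\bigl(\xi_0-\xi(1)\bigr)+\tfrac23\bigl(\eta_0-\eta(0)\bigr)
+\int\Bigl[\bigl(2s^2t+\tfrac23s^3\bigr)\xi'-\bigl(2st^2+\tfrac23t^3\bigr)\eta'\Bigr].
\]
Substitute $u\coloneqq\alpha/t>0$ and $v\coloneqq\beta/s>0$, so that $k=tu/(sv)$. Collecting terms gives
\begin{equation}\label{eq:S}
S=S_0+\int\xi\eta+\int\chi\,st\,\bigl(t\,g(u,v)+s\,g(v,u)\bigr),
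\end{equation}
where
\[
S_0\coloneqq\xi_0\eta_0+\tfrac23\bigl(\xi_0-\xi(1)\bigr)+\tfrac23\bigl(\eta_0-\eta(0)\bigr)\ge0,
\qquad
g(u,v)\coloneqq u\Bigl(\frac3v+v-3\Bigr)+\frac{2v}{3u}.
\]
The function $g$ is positive, because $3/v+v\ge2\sqrt3>3$.

Only the term $\int\xi\eta$ in \eqref{eq:S} can be negative. In terms of positive and negative parts, $\xi\eta\ge-\xi^+\eta^--\xi^-\eta^+$. Moreover, $\eta(0)=\beta(0)\ge0$ and $\xi(1)=\alpha(1)\ge0$, so that
\[
\int\xi^+\eta^-=\int t\,(\xi^+\eta^-)'
\qquad\text{and}\qquad
\int\xi^-\eta^+=-\int s\,(\xi^-\eta^+)' .
\]
Thus, $S\ge S_0+\int R$ with
\[
R\coloneqq\chi\,st\,\bigl(t\,g(u,v)+s\,g(v,u)\bigr)-t\,(\xi^+\eta^-)'+s\,(\xi^-\eta^+)' .
\]
On the pieces with $\chi=0$, we have $R=0$. On the pieces with $\chi=1$, the functions $\xi$ and $\eta$ have finitely many zeros. We show that $R>0$ at all other points of these pieces.

\medskip\noindent\emph{Case 1: $\xi\eta>0$.} Both derivatives in $R$ vanish, and $R>0$ follows from $g>0$.

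\medskip\noindent\emph{Case 2: $\xi>0>\eta$.} Here, $u>1>v$, the last term of $R$ vanishes, and
\[
(\xi^+\eta^-)'=-\eta k+\xi/k=(s-\beta)k+sv(1-1/u).
\]
Apply \eqref{eq:optimality} to the point $(0,0)\in Q$, that is, to $(a,b)=(-s,s)$. This gives $s(\beta^{-2}-\alpha^{-2})\le\alpha^{-1}+\beta^{-1}$. Hence, $s(\beta^{-1}-\alpha^{-1})\le1$, which is equivalent to $(s-\beta)k\le s$. Therefore,
\[
t\,(\xi^+\eta^-)'\le st\,M,\qquad\text{where }M\coloneqq1+v(1-1/u).
\]
As $s+t=1$, it suffices to show that both $g(u,v)$ and $g(v,u)$ exceed $M$. Since $3/v+v-3\ge1$ for $v\le1$,
\[
g(u,v)>u\ge2-1/u\ge M .
\]
For the other value, let $\zeta\coloneqq u/v>u$. Then
\[
g(v,u)-M=\frac{(2-u)^2}{\zeta}+\frac{2\zeta}{3}-1 .
\]
This is positive if $\zeta\ge2$. If $\zeta<2$, then $(2-u)^2>(2-\zeta)^2$, and so
\[
g(v,u)-M>\frac4\zeta+\frac{5\zeta}{3}-5\ge2\sqrt{20/3}-5>0 .
\]

\noindent\emph{Case 3: $\xi<0<\eta$.} The change of coordinates $(x,y)\mapsto(1-y,1-x)$ preserves the standard form. It exchanges $(s,\xi,u)$ with $(t,\eta,v)$ and leaves $R$ unchanged, which reduces this case to Case~2.

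\medskip
We conclude that $S\ge0$. If $S=0$, there is no piece with $\chi=1$, so $\br$ is constant. Then $S_0=0$ yields $\br=\SE$ and $\xi_0\eta_0=0$.
\end{proof}

\subsection{Overall bound}

A contact segment may join an upper and a lower edge, and the cones over it with apexes above $\NW$ and $\SE$ may then overlap. We avoid counting volume twice by adding the two corners one after the other and averaging over both orders.

\begin{proposition}\label{prop:half}
We have $2W(Q)\le\nu(Q^{\NW,\SE})-\nu(Q)$ and $2\overline W(Q)\le\nu(Q^{\SW,\NE})-\nu(Q)$.
\end{proposition}
\begin{proof}
Sum Proposition~\ref{prop:edge} over the upper edges, and apply Lemma~\ref{lem:cones} to $Q$ and to $Q^{\SE}$. This gives the first of the inequalities
\begin{align*}
4\sum_{e\text{ upper}}W_e(Q)&\le\bigl[\nu(Q^{\NW})-\nu(Q)\bigr]+\bigl[\nu(Q^{\NW,\SE})-\nu(Q^{\SE})\bigr],\\
4\sum_{e\text{ lower}}W_e(Q)&\le\bigl[\nu(Q^{\SE})-\nu(Q)\bigr]+\bigl[\nu(Q^{\NW,\SE})-\nu(Q^{\NW})\bigr].
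\end{align*}
The second follows by interchanging $x$ and $y$. In their sum, $\nu(Q^{\NW})$ and $\nu(Q^{\SE})$ cancel, which proves the bound on $W$. The bound on $\overline W$ is its mirror image.
\end{proof}

\noindent The next lemma allows us to combine these two bounds.

\begin{lemma}\label{lem:corners}
Let $B$ be the smallest box containing $Q$. Then every positive-slope edge of $Q$ is an edge of $Q^{\SW,\NE}$ with the same contact segments. In particular, $W(Q)\le W(Q^{\SW,\NE})$.
\end{lemma}
\begin{proof}
The polytope $Q$ meets all four sides of $B$. If $\SW\notin Q$, this corner therefore lies vertically below one point of $Q$ and horizontally to the left of another. It is thus in the interior of every half-plane that contains $Q$ and is bounded by a line of positive slope. The same holds for $\NE$. Hence, each positive-slope supporting line of $Q$ also supports $Q^{\SW,\NE}$ and meets it in the same set. The claim follows from Lemma~\ref{lem:contact}(i).
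\end{proof}

\begin{theorem}\label{thm:volume}
Every domain $P$ contained in a box $B$ satisfies
\begin{equation}\label{eq:main}
\nu(\widehat P)\le\tfrac23\,\nu(P)+\tfrac13\,\nu(B).
\end{equation}
Equivalently, $\nu(B)-\nu(\widehat P)\ge\frac23\bigl(\nu(B)-\nu(P)\bigr)$.
\end{theorem}
\begin{proof}
If $P$ lies on a line, then $\nu(\widehat P)=0$. Suppose next that $Q\coloneqq\widehat P$ is a polytope. We may assume that $B$ is the smallest box containing $Q$. Let $Q^\circ\coloneqq Q^{\SW,\NE}$, so that $(Q^\circ)^{\NW,\SE}=B$. Proposition~\ref{prop:half} and Lemma~\ref{lem:corners} give
\begin{equation}\label{eq:chain}
2\overline W(Q)\le\nu(Q^\circ)-\nu(Q)
\qquad\text{and}\qquad
2W(Q)\le2W(Q^\circ)\le\nu(B)-\nu(Q^\circ).
\end{equation}
With Lemma~\ref{lem:lost}, we obtain $2(\nu(Q)-\nu(P))\le\nu(B)-\nu(Q)$, which is \eqref{eq:main}.

For a general domain, choose finite sets $P_n\subseteq P$ that converge to $P$ in the Hausdorff distance. Then $H(P_n)\to H(P)$ and $H(\widehat P_n)\to H(\widehat P)$. Volume is continuous on compact convex sets, so \eqref{eq:main} passes to the limit.
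\end{proof}

\section{Special Case: Orthogonal Polygons}\label{sec:orthogonal}

An \emph{orthogonal polygon} is a simple polygon with axis-parallel edges. These are the domains used in the computations of \cite{GKKK26}. We show that none of the constants $2/3$, $3/4$, and $\varphi^{-5}$ improves on this class.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.8,font=\small]
\begin{scope}[shift={(0,0.3333)},scale=0.6667]
\draw[gray] (0,-0.5) rectangle (1.5,1);
\filldraw[fill=blue!10] (0,0)--(0.5,-0.5)--(1.5,0.5)--(1,1)--cycle;
\draw[very thick] (0,0)--(1,1);
\draw[thick,red!70!black] (0.5,0.5)--(1,0);
\fill (0.5,0.5) circle (0.025) node[above left,inner sep=1pt] {$\bq(s)$};
\fill (1,0) circle (0.025) node[below right,inner sep=1pt] {$\br(s)$};
\node[above] at (0,1) {$\NW$};
\node[below] at (1.5,-0.5) {$\SE$};
\end{scope}
\node at (0.5,-0.2) {(a)};
\begin{scope}[shift={(1.5,0)}]
\draw[gray] (0,0) rectangle (1,1);
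\filldraw[fill=blue!10,thick] (0,0.25) rectangle (1,0.6);
\draw[very thick] (1,0)--(1,1);
\draw[dashed] (0,0.6)--(1,1) (0,0.25)--(1,0);
\node at (0.5,-0.2) {(b)};
\end{scope}
\begin{scope}[shift={(3,0)}]
\draw[gray] (0,0) rectangle (1,1);
\filldraw[fill=blue!10,thick] (0,0)--(1,0)--(1,1)--(0.764,1)--(0.764,0.382)--(0.618,0.382)--(0.618,0.236)--(0,0.236)--cycle;
\draw[dashed] (0,0.236)--(0.764,1);
\draw[thick,red!70!black] (0.382,0.618)--(1,0);
\fill (0.382,0.618) circle (0.017) node[above left,inner sep=1pt] {$\bq$};
\fill (0.618,0.382) circle (0.017) node[left] {$\bp$};
\node at (0.5,-0.2) {(c)};
\end{scope}
\end{tikzpicture}
\caption{(a) A contact segment of an upper edge. (b) An on/off domain. (c) The octagon with the largest pointwise loss. Dashed lines are edges of the convex hulls.}
\label{fig}
\end{figure}

\subsection{On/off domains}

Suppose that $y$ is restricted to a smaller interval unless $x$ is at a specified one of its bounds. This gives the degenerate orthogonal polygons of \cite[Section~4.4.3]{GKKK26}, shown in Figure~\ref{fig}(b).

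\begin{definition}[On/off domain]
For $0\le y_1\le y_2\le1$, let
\[
O(y_1,y_2)\coloneqq\bigl([0,1]\times[y_1,y_2]\bigr)\cup\bigl(\{1\}\times[0,1]\bigr).
\]
An \emph{on/off domain in $B$} is the image of such a set under a change of coordinates from Remark~\ref{rem:coordinates} that maps $[0,1]^2$ onto $B$.
\end{definition}

\begin{theorem}\label{thm:equality}
Let $P$ be a domain in a box $B$ such that $\widehat P$ is a polytope. Equality holds in \eqref{eq:main} if and only if $H(P)=H(O)$ for an on/off domain $O$ in $B$. In particular, \eqref{eq:main} is best possible for every prescribed value of $\nu(P)/\nu(B)\in[0,1]$.
\end{theorem}
\begin{proof}
Let $O=O(y_1,y_2)$ and $V\coloneqq\{(0,y_1),(0,y_2),(1,0),(1,1)\}$. Since $f$ is affine on axis-parallel segments, $H(O)=H(V)$. This is a possibly degenerate tetrahedron of volume $(y_2-y_1)/6$.

The function $(x-1)(y-y_2)$ is nonnegative on $O$ and vanishes at $(0,y_2)$, $(1,0)$, and $(1,1)$. Thus, $H(O)$ lies on or above the plane through the lifts of these three points. The set $H(\widehat O)$ contains the cone with apex $(1,0,0)$ over the parabolic segment $H([(0,y_2),(1,1)])$. This cone lies on or below that plane and has volume $(1-y_2)/18$. It is thus contained in the region between the two convex envelopes. By the mirror argument, the edge $[(0,y_1),(1,0)]$ contributes a cone of volume $y_1/18$ between the two concave envelopes. Hence,
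\[
\nu(\widehat O)\ge\frac{y_2-y_1}{6}+\frac{1-y_2+y_1}{18}=\frac23\cdot\frac{y_2-y_1}{6}+\frac13\cdot\frac16 .
\]
So $O$ attains equality, and so does every $P$ with $H(P)=H(O)$.

Conversely, suppose that equality holds for $P$, and let $Q\coloneqq\widehat P$. Then $B$ is the smallest box containing $Q$, and equality holds throughout \eqref{eq:chain}. Let $e$ be a positive-slope edge of $Q$, which we may assume to be an upper edge. By Lemma~\ref{lem:corners}, it is an edge of $Q^\circ$ with the same contact segments. Equality holds in Lemma~\ref{lem:cones} and Proposition~\ref{prop:edge} for $Q^\circ$. In standard coordinates, this means
\[
B=[0,1+\xi_0]\times[-\eta_0,1],\qquad\xi_0\eta_0=0,\qquad\SE\in Q .
\]
Consequently, $Q$ contains a full side of $B$, and $e$ joins an endpoint of this side to the opposite side. Applying the argument to the mirror image of $P$ gives the same conclusion for negative-slope edges.

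If all edges of $Q$ are axis-parallel, then $Q=B$, which corresponds to $y_1=0$ and $y_2=1$. Otherwise, we can choose coordinates such that $B=[0,1]^2$, the polytope $Q$ contains the right side of $B$, and $[(0,y_2),(1,1)]$ is an edge with $y_2<1$. The lower boundary of $Q$ runs from a point $(0,y_1)$ with $y_1\le y_2$ to $(1,0)$. If $y_1=0$, it is the bottom side. If $y_1>0$, its first edge has negative slope and must join opposite sides of $B$. This edge misses the top side, so it ends at $(1,0)$.

In all cases, $V$ is the vertex set of $Q$, and so $V\subseteq P$. Applying \eqref{eq:main} to $V$ and using equality for $P$ gives $\nu(V)\ge\nu(P)$. The nested convex sets $H(V)\subseteq H(P)$ therefore have equal volume, and they coincide if $y_1<y_2$. If $y_1=y_2$, both lie in the same nonvertical plane and project onto $Q$, so they coincide as well.
\end{proof}

\noindent Taking for $P$ the vertices of a triangle $T\subseteq B$, we obtain a statement about convex domains: $\nu(T)\le\nu(B)/3$, with equality exactly if $T$ shares a side with $B$ and has its third vertex on the opposite side.

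On/off domains are also extremal for Theorem~\ref{thm:objective}. For $P=O(0,0)$ and $h(x,y)=(x-1)y$, the minima over $P$, $\widehat P$, and $[0,1]^2$ are $0$, $-1/4$, and $-1$, which gives the ratio $3/4$. For the disconnected domain $\{(0,0),(1,1)\}$ and $h(x,y)=(x-\frac12)(y-\frac12)$, they are $1/4$, $0$, and $-1/4$, which gives $1/2$.

The points of $B$ within maximum-norm distance $\varepsilon$ of an on/off domain form an orthogonal polygon. Letting $\varepsilon\downarrow0$ shows that $2/3$ and $3/4$ are best possible for orthogonal polygons.

\begin{remark}\label{rem:side}
No positive fraction of the improvement is guaranteed at a prescribed point. Let $P=O(0,\varepsilon)$ and $\bp=(\frac12,\varepsilon)$ with $0<\varepsilon<\frac12$. The McCormick bound at $\bp$ is $0$, and $\conv_{f,P}(\bp)=f(\bp)=\varepsilon/2$ because $(x-1)(y-\varepsilon)\ge0$ on $P$. Writing $\bp$ as a convex combination of $(1,0)$ and a point of the diagonal gives $\conv_{f,\widehat P}(\bp)\le\varepsilon^2/(\frac12+\varepsilon)$. The retained fraction is thus at most $4\varepsilon$. In particular, Theorem~\ref{thm:objective} does not extend to relaxations that are intersected with further constraints.
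\end{remark}

\subsection{Illustrative example: an octagon with the largest pointwise loss}

The hexagon evaluated in \cite[Section~4.3]{GKKK26} has loss $\frac23-\frac12=\frac16$ at its reflex vertex, in a box of area $4$. This is $|B|/24$. One more step in the staircase more than doubles this value and reaches the bound of Theorem~\ref{thm:pointwise}.

Let $\tau\coloneqq\varphi^{-1}$, so that $\tau^2=1-\tau$ and $\tau^3=2\tau-1$. Consider the orthogonal polygon $P\subseteq[0,1]^2$ of Figure~\ref{fig}(c), with the ordered vertices
\[
(0,0),\ (1,0),\ (1,1),\ (2\tau^2,1),\ (2\tau^2,\tau^2),\ \bp\coloneqq(\tau,\tau^2),\ (\tau,\tau^3),\ (0,\tau^3),
\]
and the affine function
\[
\ell(x,y)\coloneqq\frac{\tau^2}{2}(x-1)+\frac{y}{2\tau}.
\]
At these vertices, $2(f-\ell)$ takes the values
\[
\tau^2,\quad0,\quad\tau^2,\quad0,\quad\tau^6,\quad0,\quad\tau^6,\quad0 .
\]
The function $f-\ell$ has no local minimum and is affine on each edge, so its minimum over $P$ is attained at a vertex. Hence, $\ell$ is an underestimator with contact point $\bp$, and $\conv_{f,P}(\bp)=f(\bp)=\tau^3$.

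The convex hull $\widehat P$ contains the midpoint $\bq=(\tau^2,\tau)$ of the vertices $(0,\tau^3)$ and $(2\tau^2,1)$. Since $\bp=\tau\bq+\tau^2(1,0)$, we have $\conv_{f,\widehat P}(\bp)\le\tau f(\bq)=\tau^4$. Therefore,
\[
D_P(\bp)\ge\tau^3-\tau^4=\tau^5=\varphi^{-5},
\]
and equality holds by Theorem~\ref{thm:pointwise}.

\section{Conclusion}

We determined the worst-case effect of convexifying the domain of a bilinear term under three measures. Relative to the McCormick relaxation, at least two thirds of the volume reduction is retained, and for connected domains at least three quarters of the improvement for each linear objective. On the original domain, the envelope drops by at most $\varphi^{-5}$ times the area of the box. Keeping the nonconvex geometry can thus increase the volume reduction by at most one half, and it does so for on/off constraints. By Remark~\ref{rem:side}, its relative effect on the bound of a full model can still be much larger.

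Several questions remain. We characterized equality in the volume bound only for polygonal convex hulls. We also do not know the largest value of the loss integrated over $P$ alone, the quantity evaluated for hexagons in \cite{GKKK26}. Finally, the constants for sums of bilinear terms must depend on the dimension. Let $P\subseteq[0,1]^{2n}$ be the connected set of pairs $(\mathbf x,\mathbf x)$ with $\mathbf x$ on an edge of the standard simplex, where $n\ge2$. The minima of $\mathbf x^\top\mathbf y$ over $P$, its convex hull, and the box are $1/2$, $1/n$, and $0$, so only the fraction $2/n$ is retained. The sharp constants in higher dimensions are open.

\begin{thebibliography}{BDKMR17}

\bibitem[ABP21]{ABP21}
K.~M. Anstreicher, S.~Burer, and K.~Park.
Convex hull representations for bounded products of variables.
\emph{Journal of Global Optimization} 80 (2021). arXiv:2004.07233.

\bibitem[BDKMR17]{BDKMR17}
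N.~Boland, S.~S. Dey, T.~Kalinowski, M.~Molinaro, and F.~Rigterink.
Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions.
\emph{Mathematical Programming} 162 (2017). arXiv:1507.08703.

\bibitem[GKKK26]{GKKK26}
A.~G\"o\ss, J.~Krause, M.~Kuchlbauer, and T.~Kuen.
On convex envelopes of bilinear terms over polygonal domains.
Preprint, 2026. arXiv:2610.39826.

\bibitem[Lin05]{Lin05}
J.~Linderoth.
A simplicial branch-and-bound algorithm for solving quadratically constrained quadratic programs.
\emph{Mathematical Programming} 103 (2005).

\bibitem[LM94]{LM94}
J.~Lee and W.~D. Morris.
Geometric comparison of combinatorial polytopes.
\emph{Discrete Applied Mathematics} 55 (1994).

\bibitem[LNL12]{LNL12}
J.~Luedtke, M.~Namazifar, and J.~Linderoth.
Some results on the strength of relaxations of multilinear functions.
\emph{Mathematical Programming} 136 (2012).

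\bibitem[Loc16]{Loc16}
M.~Locatelli.
Polyhedral subdivisions and functional forms for the convex envelopes of bilinear, fractional and other bivariate functions over general polytopes.
\emph{Journal of Global Optimization} 66 (2016).

\bibitem[Loc18]{Loc18}
M.~Locatelli.
Convex envelopes of bivariate functions through the solution of KKT systems.
\emph{Journal of Global Optimization} 72 (2018).

\bibitem[McC76]{McC76}
G.~P. McCormick.
Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems.
\emph{Mathematical Programming} 10 (1976).

\bibitem[MSG20]{MSG20}
B.~M\"uller, F.~Serrano, and A.~Gleixner.
Using two-dimensional projections for stronger separation and propagation of bilinear terms.
\emph{SIAM Journal on Optimization} 30 (2020). arXiv:1903.05521.

\bibitem[SL17]{SL17}
E.~Speakman and J.~Lee.
Quantifying double McCormick.
\emph{Mathematics of Operations Research} 42 (2017). arXiv:1508.02966.

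\bibitem[ZHT26]{ZHT26}
H.~Zhu, T.~He, and M.~Tawarmalani.
Axis-aligned relaxations for mixed-integer nonlinear programming.
Preprint, 2026. arXiv:2603.18458.

\end{thebibliography}
\end{document}
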